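# Weighted Nearest Neighbor Condensing under Label Noise: A Lower Bound and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gottlieb, Sharabi and Weiss proposed a greedy heuristic for weighted distance nearest neighbor condensing, and proved it Bayes consistent for noiseless labels. We determine how much of this guarantee survives when the labels of a uniform sample in $[0,1]^d$ are flipped with probability $p$.

Consistency is lost in every dimension and at every noise level. For small $p$, the size of the loss has a sharp threshold at $d=2\ln(1/p)/\ln\ln(1/p)$. Below it, the asymptotic risk is $(2+o(1))p$, the same as for the uncondensed nearest neighbor rule. Above it, the risk is $(1+o(1))p$, and the excess over the Bayes risk is $p/\ln^{\Theta(1)}(1/p)$.

## 1 Introduction

The nearest neighbor (NN) rule learns a well-behaved noiseless labeling perfectly in the limit, but it pays for noise. If labels are flipped with probability $p$, its risk tends to $2p(1-p)$, while the Bayes risk is $p$ (Cover and Hart, 1967). The rule also stores the whole sample, which led Hart (1968) to look for a small subset that still labels the sample correctly.

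Gottlieb, Sharabi and Weiss (2024) allow each stored point a weight, by which distances to it are divided. Their greedy heuristic covers the sample by monochromatic balls and uses the radii as weights. They prove it Bayes consistent for deterministic, piecewise continuous labels, under a tail condition.

It is reasonable to hope that this extends to noisy labels. A mislabeled point is surrounded by oppositely labeled points, so it receives a small weight, and the rule appears to discount noise by itself. On the other hand, in the authors' experiment on three-dimensional data, the heuristic had about the same test error as the plain NN rule.

**Our Contribution.** We show that the consistency theorem does not extend. In every dimension, the heuristic disagrees with the Bayes classifier on a set of expected measure $\Omega(p/\ln^4(1/p))$ (Theorem 1, proved in Section 3).

We then find the risk to first order in $p$ (Theorem 2). Below the dimension $2\ln(1/p)/\ln\ln(1/p)$, the small weights give no protection: a mislabeled point spoils as much volume as it does under the NN rule (Section 4).

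This range of dimensions is optimal. Above it, the heuristic halves the risk of the NN rule, although it still fits every noisy label (Section 5). Theorem 1 is therefore tight up to the exponent of the logarithm. The main tool here is a lemma about Gaussian space: remote halfspaces of moderate total measure that cover almost everything must cover most points with room to spare.

### 1.1 Related Work

The closest result is the noiseless consistency theorem of Gottlieb et al. (2024), which is Corollary 6 of their arXiv version. Shafaei et al. (2026) give a faster randomized variant of the heuristic, also analyzed without noise.

The same balls and the same scaled distance appear earlier in work on class cover catch digraphs. Priebe et al. (2001) found the distribution of the minimum cover size on the line. Priebe et al. (2003) built classifiers from greedy covers and proved consistency for strictly separated classes. Manukyan and Ceyhan (2016) note that such covers may overfit, and study overlapping classes by simulation. Wang et al. (2007) use nearest-enemy weights without condensing. None of these works determines the asymptotic risk under noise. Condensing rules that are consistent under noise, such as OptiNet (Hanneke et al., 2021), give up fitting the sample.

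Dimension is known to help some other rules that fit noisy data. Belkin et al. (2018) show this for simplicial interpolation. Kornowski et al. (2023) prove that two-layer ReLU networks overfit in a tempered way on the line, and benignly when the dimension grows polynomially with the sample size. In our results the sample size tends to infinity first.

Lemma 4 below is a local form of the compression bound of Littlestone and Warmuth (1986), on which Gottlieb et al. also rely. The comparison with a branching process in Lemma 9 follows Penrose (1996).

### 1.2 Preliminaries

**Notation.** $B(x,r)$ is the open Euclidean ball, and Lebesgue measure is normalized so that $\operatorname{vol}B(x,r)=r^d$. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line. We write
$$L=\ln(1/p),\qquad \ell=\ln L,\qquad R=p^{-1/d},\qquad \lambda=\sqrt d/R .$$

**Standard facts.** For a uniform unit vector $u$, a fixed unit vector $v$, $\alpha\ge0$ and $0<\delta\le1$ (Ball, 1997),
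$$\mathbb P(\langle u,v\rangle\ge\alpha)\le e^{-d\alpha^2/2},\qquad \mathbb P(|u-v|\le\delta)\ge(\delta/4)^d. \tag{1}$$
We evaluate expected sums over Poisson points by the Mecke formula (Last and Penrose, 2017). If $Q$ is a Poisson process of intensity $p$ and $0\le\psi\le1$, then
$$\mathbb E\exp\Big(\sum_{q\in Q}\psi(q)\Big)=\exp\Big(p\int(e^\psi-1)\Big)\le\exp\Big(2p\int\psi\Big). \tag{2}$$
The standard Gaussian tail $\bar\Phi$ satisfies, for $a,\delta\ge0$,
$$e^{-a^2/2}\le C(a+1)\bar\Phi(a),\qquad \bar\Phi(a-\delta)\le e^{(a+1)\delta}\,\bar\Phi(a). \tag{3}$$
Slepian's inequality says that for jointly Gaussian standard normal variables, increasing the correlations cannot decrease the probability that all of them lie below a given level. The Brunn–Minkowski inequality gives $\operatorname{vol}(A+B(0,r))^{1/d}\ge\operatorname{vol}(A)^{1/d}+r$ for nonempty $A$.

## 2 The greedy rule under label noise

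Let $f:[0,1]^d\to\{-1,1\}$ be any function whose discontinuities have measure zero. The sample consists of $n$ independent uniform points. Each is labeled by $f$, and its label is flipped independently with probability $p\in(0,1/2)$. Flipped points are called *noisy* and the others *clean*.

For a sample point $c$, let $r_c$ be its distance to the nearest oppositely labeled sample point, and let $B_c=B(c,r_c)$. The *gain* of $c$ is the number of currently uncovered sample points in $B_c$. The heuristic (Algorithm 1 of Gottlieb et al.) repeatedly selects a sample point of maximum gain, until the sample is covered. We break ties by the order of the sample; only Theorem 2(i) uses this convention. The classifier $h_n$ gives $x$ the label of the selected point minimizing $|x-c|/r_c$.

Let $\mathcal E_n=\mathbb P(h_n(X)\ne f(X))$, where the probability is over the sample and an independent uniform $X$. The expected risk is $p+(1-2p)\mathcal E_n$, so Bayes consistency requires $\mathcal E_n\to0$. For the NN rule, the corresponding quantity tends to $p$.

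**Theorem 1.** *There is an absolute constant $\kappa>0$ such that, for all $d$, $f$ and $p\in(0,1/2)$,*
$$\liminf_{n\to\infty}\mathcal E_n\ge\frac{\kappa p}{\ln^4(1/p)}.$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. The following hold as $p\to0$, uniformly in $d$ and $f$.*

*(i) If $d\le(2-\varepsilon)L/\ln L$, then $\liminf_n\mathcal E_n$ and $\limsup_n\mathcal E_n$ both equal $(1+o(1))p$.*

*(ii) If $d\ge(2+\varepsilon)L/\ln L$, then $\limsup_n\mathcal E_n\le pL^{-\gamma}$, where $\gamma>0$ depends only on $\varepsilon$.*

Informally, the threshold is the point at which $\lambda=1$. A noisy ball has radius about $1$, and a clean ball has radius about $R$. A unit step in a random direction changes the logarithm of $(|x-c|/R)^d$ by about $\lambda$. For small $\lambda$, a clean ball that excludes a noisy point cannot reach far into its neighborhood, and the noisy point wins its whole ball. For large $\lambda$, clean balls can exclude the point and still cover almost all of its neighborhood deeply.

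**Poisson model.** Rescale the cube to volume $n$, and glue opposite faces to form a torus. By adding or deleting $O(\sqrt n)$ points in expectation, couple the sample to a unit-intensity Poisson process $S=P\cup Q$ on the torus. Here $P$ (clean) and $Q$ (noisy) are independent, with intensities $1-p$ and $p$. The heuristic is run on the original sample, shuffled independently of $S$.

From now on, $r_c$ is the distance from $c\in S$ to the nearest point of the other kind, and $V_c=r_c^d$. Thus $V_c$ is exponential with rate $p$ for clean $c$, and with rate $1-p$ for noisy $c$. Since $B_c$ has a point of the other kind on its boundary,
$$z\in S\cap B_c\quad\Longrightarrow\quad r_c\ge r_z/2. \tag{4}$$

Let $\Xi$ consist of the faces of the cube, the discontinuities of $f$, and the added or deleted points. Its $\ln^4n$-neighborhood has expected volume $o(n)$ and contains $o(n)$ points in expectation. With probability $1-o(1)$, all radii in both models are less than $\ln^2n$. The two models then assign the same ball to every point farther than $\ln^2n$ from $\Xi$.

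On this event, let $T$ consist of the points of $S$ that are selected by the heuristic or lie within $2\ln^2n$ of $\Xi$. Otherwise let $T=S$. The balls of $T$ always cover $S$. Write $T_P=T\cap P$ and $T_Q=T\cap Q$, and define
$$\rho_c(x)=\Big(\frac{|x-c|}{r_c}\Big)^d,\qquad \rho_P=\min_{c\in T_P}\rho_c,\qquad \rho_Q=\min_{q\in T_Q}\rho_q .$$
Let $M=\{\rho_Q\le\rho_P\}$ be the region of mistakes, and $U=\{\rho_P\ge1\}$ the region not covered by $T_P$. Then
$$\mathcal E_n=\mathbb E\operatorname{vol}(M)/n+o(1).$$
Indeed, let $x$ be farther than $\ln^4n$ from $\Xi$. Prototypes farther than $\frac12\ln^4n$ from $x$ have weighted distance at least $\frac12\ln^2n$, and the others agree in the two models. By (4), the winner has weighted distance at most $1+2|x-z|/r_z$, where $z$ is the point of $S$ nearest to $x$. This is bounded in probability, and ties have measure zero.

Since $n\to\infty$ with $d$ and $p$ fixed, we omit $o(n)$ terms and do local computations in $\mathbb R^d$. In particular, we may treat $T$ as the greedy set in a bounded neighborhood of a typical point.

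## 3 Properties of greedy condensing in every dimension

### 3.1 Condensing bounds

**Lemma 3.** *$\mathbb E|T|\le CL^3pn$, and $\mathbb E|T_Q|\ge pn(1-p)^2/(1+p)\ge pn/6$.*

*Proof.* Let $A=20L$, and mark each $c\in P$ independently with probability $\min(1,A/V_c)$. The expected number of marked points is at most $pA(L+2)n$.

Fix a location $z$. For a unit vector $u$, let $h=h(u)$ be the largest number such that $B(z+hu,h)$ contains no noisy point. Call $u$ *long* if $h^d\ge A$. A given direction fails to be long with probability at most $pA$. So with probability at least $1-2pA$, at least half of the directions are long.

Let $u$ be long, and let $c=z+h'u$ with $(1-1/d)h\le h'<h$. A clean point at $c$ would have $z\in B_c$ and $r_c\le(1+1/d)h$, so it would be marked with probability at least $A/(eh^d)$. In polar coordinates this range of $h'$ has volume at least $(1-1/e)h^d$. Hence, given $Q$ with half of the directions long, the number of marked balls containing $z$ is Poisson with mean at least
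$$\tfrac12(1-p)(1-1/e)A/e\ge L .$$
So $z$ lies in no marked ball with probability at most $2pA+p$. The marked points, the remaining uncovered points and $Q$ form a cover of expected size at most $CL^2pn$.

If a cover of size $k$ exists, each greedy step covers at least a $1/k$ fraction of what remains. After $\lceil kL\rceil$ steps at most $pn$ points remain. This proves the first bound.

For the second, $N_q=|Q\cap B_q|$ is geometric, with $\mathbb EN_q^2=(1+p)/(1-p)^2$. We have $|Q|\le\sum_{q\in T_Q}N_q$, so Cauchy–Schwarz gives $(pn)^2\le\mathbb E|T_Q|\cdot pn\,\mathbb EN_q^2$. ∎

### 3.2 Learning bounds

**Lemma 4.** *Fix regions $\Omega,\Omega'$ and $y>0$. With probability at least $1-e^{-y}$, every $F\subset P\cap\Omega'$ whose balls cover $P\cap\Omega$ satisfies*
$$\operatorname{vol}\Big(\Omega\setminus\bigcup_{c\in F}B_c\Big)\le2\big(L|F|+p\operatorname{vol}\Omega'+y\big).$$
*In particular, $\mathbb E\operatorname{vol}(U)\le CL^4pn$.*

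*Proof.* Given $Q$, a clean ball is determined by its center. A violating set $F$ leaves a region larger than the stated bound with no point of $P$. Since $1-p\ge1/2$, the expected number of violating sets is at most
$$\sum_{j\ge0}\frac{(\operatorname{vol}\Omega')^j}{j!}\,e^{-jL-p\operatorname{vol}\Omega'-y}=e^{-y}.$$
For the last claim, take both regions to be the torus, integrate over $y$, and apply Lemma 3. ∎

The set $T$ depends on $Q$ in a complicated way. The next lemma shows that its balls nevertheless cannot concentrate around the noisy points.

**Lemma 5.** *Let $\theta>0$. For each ball $B$, let $\varphi_B$ be a deterministic function on the complement of $B$, with $0\le\varphi_B\le\theta$ and $\int\varphi_B\le\theta(\operatorname{vol}B+1/p)$. Then*
$$\mathbb E\sum_{c\in T_P}\sum_{q\in Q}\varphi_{B_c}(q)\le C\theta L^4pn .$$

*Proof.* For $c\in P$, put $X_c=\theta^{-1}\sum_q\varphi_{B_c}(q)$ and $Y_c=X_c-2pV_c-3$. Given the noisy point nearest to $c$, the rest of $Q$ is Poisson outside $B_c$. By (2), $\mathbb Ee^{Y_c}\le1$, and so $\mathbb E(Y_c-L)_+\le p$. Also $\mathbb E(pV_c-L)_+=p$. Now take expectations in
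$$\sum_{c\in T_P}X_c\le(3L+3)|T|+\sum_{c\in P}\big[(Y_c-L)_++2(pV_c-L)_+\big],$$
and use Lemma 3. ∎

### 3.3 Bayes inconsistency

*Proof of Theorem 1.* Let $\theta\in(0,1)$, and let $D_z$ be the ball of volume $\theta/20$ around $z$. For $B=B(c,r)$ and $z\notin B$, let $\varphi_B(z)$ be the fraction of $D_z$ that lies within $\theta^{1/d}r$ of $c$. By Fubini, $\int\varphi_B\le\theta\operatorname{vol}B$.

Also $\varphi_B\le\theta$. To see this, take $z=0$ and $w=\theta^{1/d}$. If $|y-c|\le wr\le w|c|$, then
$$|y-(1-w^2)c|^2=w^2|y|^2+(1-w^2)|y-c|^2-w^2(1-w^2)|c|^2\le w^2|y|^2 .$$
So the part of $D_0$ in question lies in a translate of $wD_0$.

By Lemma 3, the expected number of $q\in T_Q$ with $V_q\ge1/20$ is at least $(\frac16-\frac1{20})pn\ge pn/9$. For these $q$ we have $\rho_Q<\theta$ on $D_q$. Pairwise overlaps of the balls $D_q$ have expected total volume at most $n(p\theta/20)^2$. Lemma 5 bounds the parts of these balls on which $\rho_P\le\theta$. Therefore
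$$\mathbb E\operatorname{vol}(M)\ge\frac{\theta pn}{20}\Big(\frac19-\theta-C\theta L^4\Big).$$
Take $\theta=\kappa/L^4$ with $\kappa$ small. ∎

## 4 The greedy heuristic in low dimension

In this section $d\le(2-\varepsilon)L/\ell$ and $p$ is small. Then
$$R\ge L^{1/2+\varepsilon/4},\qquad \lambda\le L^{-\varepsilon/4},\qquad \lambda^d\le p^{\varepsilon/2},\qquad C^d=p^{-o(1)} .$$
Put $\xi=\lambda^{1/4}$, $s=R\xi^3$ and $s'=R\xi$. We will use that $\xi^d\le p^{\varepsilon/8}$, that $s\ge R^{1/4}$, and that $s^2/d=\lambda^{-1/2}\ge L^{\varepsilon/8}$.

### 4.1 Small balls

A small clean ball could cut deeply into the ball of a noisy point. We first show that the heuristic rarely selects one. Call $q\in Q$ *good* if there is no other noisy point within $2s'$ of it, and no point of $T_P$ in $B(q,s)$.

If $q$ is good, then every ball of $T_P$ that meets $B(q,s)$ has radius at least $s$. Otherwise the noisy point on its boundary would be within $3s$ of $q$, hence equal to $q$, and its center would lie in $B(q,s)$.

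**Lemma 6.** *The expected number of noisy points that are not good is at most $p^{\varepsilon/20}\cdot pn$.*

*Proof.* Say that $c'$ *dominates* $c$ if $S\cap B_c\subset B_{c'}$. Condition on everything except the order of the sample. We claim that $c'$ is then at least as likely to be selected as $c$.

Suppose $c$ is selected at some step. At that step $c'$ is tied with it, so $c$ precedes $c'$ in the order. Exchange their positions. Only $c'$ moves forward, so the new run agrees with the old one until it selects $c'$. It does so no later than the step at which $c$ was selected. The exchange is injective, which proves the claim.

Partition the unit sphere into the Voronoi cells of a maximal $\xi/(8s)$-separated set. Each cell has diameter at most $\xi/(4s)$, and by (1) it has measure $\omega\ge(\xi/(64s))^d$. There are at most $p^{-2}$ cells, and they define cones around each $q\in Q$. Call a clean point *inner* if its distance to $q$ is less than $s$, and *outer* if that distance lies in $(2s,s')$.

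The expected number $\mu$ of outer points in a cone satisfies
$$\mu\ge\omega s'^d/4\ge(64\xi)^{-d}/4\ge p^{-\varepsilon/9}.$$
The expected number of inner points is at most $4\xi^{2d}\mu\le4p^{\varepsilon/4}\mu$. By Poisson tail bounds, all of the following hold except with probability $p^{\varepsilon/9}$:

- no other noisy point lies within $2s'$ of $q$;
- no clean point lies within $\xi$ of $q$;
- every cone has at least $\mu/2$ outer points and at most $p^{\varepsilon/18}\mu$ inner points.

Assume these, and take $q=0$. The balls of all inner and outer points then have $q$ on their boundary. Let $c$ be inner and $c'$ outer in the same cone, with directions $u$ and $u'$. Every $z\in S\cap B_c$ has $\langle z,u\rangle>|z|^2/(2s)$ and $|z|\ge\xi$. Hence
$$\langle z,u'\rangle>\frac{|z|^2}{2s}-\frac{\xi|z|}{4s}\ge\frac{|z|^2}{4s}\ge\frac{|z|^2}{2|c'|},$$
which means $z\in B_{c'}$. So $c'$ dominates $c$.

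By the claim, the expected number of selected inner points is at most $2p^{\varepsilon/18}$ times the expected number of selected outer points. The outer points of different such $q$ are distinct. The expected number of noisy points that are not good is therefore at most $p^{\varepsilon/9}pn+2p^{\varepsilon/18}\,\mathbb E|T|$, and Lemma 3 finishes the proof. ∎

### 4.2 Asymptotic risk

*Proof of Theorem 2(i).* Fix $\eta\in(0,1/2)$. We let $p\to0$ and then $\eta\to0$.

*Lower bound.* Let $W$ be uniform in the ball of volume $1/\eta$ around the origin, so that $|W|\le1/\eta$. For $B=B(c,r)$ with $r\ge s$ and $z\notin B$, let $\varphi_B(z)$ be the probability that $x=z+W$ satisfies $|x-c|^d<(1-\eta)r^d$. For $r<s$, let $\varphi_B=0$.

On this event $|z-c|-|x-c|\ge\eta r/d$. So $W$ has component at least $\eta s/d$ in the direction of $c-z$. Moreover,
$$\eta r^2/d\le|z-c|^2-|x-c|^2=2\langle W,c-x\rangle+|W|^2,$$
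and $|W|^2\le\eta r^2/(2d)$. So $W$ also has component at least $\eta s/(4d)$ in the direction of $c-x$.

Apply (1) with $z$ fixed to bound $\varphi_B$, and with $x$ fixed to bound $\int\varphi_B$. The hypotheses of Lemma 5 hold with
$$\theta=\exp\big(-\eta^4s^2/(32d)\big)=o(L^{-4}).$$
Only balls of radius at least $s$ come near a good point. So within the balls of volume $1/\eta$ around good points, the set $\{\rho_P<1-\eta\}$ has expected volume $o(pn)$.

By Lemmas 3 and 6, all but $o(pn)$ noisy points are good and belong to $T_Q$, in expectation. Around each such $q$ we have $\rho_Q<1-\eta$ on a ball of volume $\min((1-\eta)V_q,1/\eta)$, and these balls are disjoint. Hence
$$\mathbb E\operatorname{vol}(M)\ge pn\Big(\mathbb E\min\big((1-\eta)V_q,\,1/\eta\big)-o(1)\Big).$$
The bracket tends to $1$.

*Upper bound.* The set $\{\rho_Q\le1+\eta\}$ has expected volume at most $(1+\eta)pn/(1-p)$. Every other $x\in M$ has $\rho_P(x)>1+\eta$. We show that these points have expected volume $o(pn)$. Define $r_0$ by $r_0^d=p^{-\varepsilon/40}$, and consider three cases.

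First, suppose $x$ is within $r_0$ of a noisy point that is not good. By Lemma 6, such $x$ have expected volume at most $p^{\varepsilon/40}pn$.

Second, suppose $x$ is within $r_0$ of a good point $q$. Put $x'=q+L^{5/d}(x-q)$. Then $|x'-q|\le R^{1/8}\le\sqrt s$, and so
$$|x'-x|\le5\ell\sqrt s/d<\eta s/(2d).$$
Since $\rho_P(x)>1+\eta$, the point $x$ is at distance at least $\eta s/(2d)$ from every ball of $T_P$ with radius at least $s$. No smaller ball of $T_P$ meets $B(q,s)$. Thus $x'\in U$. The map $x\mapsto x'$ multiplies volume by $L^5$, and its images for different good points are disjoint. By Lemma 4, such $x$ have expected volume at most $Cpn/L$.

Third, suppose no noisy point is within $r_0$ of $x$. Except with probability $p^2$, some clean point $z$ lies within $r_1=(4L)^{1/d}\le r_0/3$ of $x$. Then $r_z\ge2r_1$, and by (4) a ball of $T_P$ covering $z$ has radius at least $r_1$. Hence $\rho_P(x)\le2^d$. If $x\in M$, then $r_0\le|x-q|\le2r_q$ for some $q\in Q$. Such $x$ have expected volume at most
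$$p^2n+pn\,2^d\,\mathbb E\big[V_q;\ V_q\ge(r_0/2)^d\big]=o(pn).\qquad∎$$

## 5 The greedy heuristic in high dimension

Lemma 4 allows the uncovered region to be larger than all the noisy balls together. Moreover, being covered is not enough to defeat a noisy prototype: the point must lie deep inside a clean ball. We first prove the geometric lemma that turns coverage into deep coverage.

### 5.1 Covering Gaussian space

**Lemma 7.** *Let $t$ be sufficiently large, and let $\sigma=t^{400}$. Take finitely many unit vectors $v_i$ and numbers $a_i\in[\sigma/8,9\sigma]$, and put*
$$Z_i(g)=\sigma(\langle g,v_i\rangle-a_i),\qquad Z=\max_iZ_i .$$
*Let $G$ be a standard Gaussian vector. If $\sum_i\mathbb P(Z_i(G)\ge0)\le e^t$ and $\mathbb P(Z(G)<0)\le e^{-\sigma}$, then $\mathbb P(Z(G)\le\ln t)\le e^{-t}$.*

*Proof.* Suppose that $\mathbb P(Z(G)\le\ln t)>e^{-t}$. We find many points that can be moved out of all the halfspaces by a short shift.

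For $0<\nu\le\sigma/2$, write $g_\nu=\zeta g+(\nu/\sigma)G$, where $\zeta=\sqrt{1-\nu^2/\sigma^2}\ge1/2$. If $g$ is an independent standard Gaussian vector, then so is $g_\nu$. Also
$$Z_i(g_\nu)=\zeta Z_i(g)-(1-\zeta)\sigma a_i+\nu\langle G,v_i\rangle,\qquad 0\le(1-\zeta)\sigma a_i\le9\nu^2. \tag{5}$$
Let $H=8t^{77}$. We claim that a set of $g$ of Gaussian measure at least $e^{-t}/4$ has the following four properties.

- **(a)** $Z(g)\le t$.
- **(b)** Among the indices with $Z_i(g)\ge-3$, any set whose vectors have pairwise inner products at most $1/(4t)$ has size at most $t^{75}$.
- **(c)** For every integer $j\ge1$, at most $e^{3t+11j}$ indices have $Z_i(g)\ge-j$.
- **(d)** If $Z_i(g)\ge-2H$ and $Z_j(g)\ge-2H$, then $\langle v_i,v_j\rangle\ge-1/H$.

Take $\nu=\sqrt{\ln t}$. The set of $g$ with $\mathbb P(Z(g_\nu)\le\ln t)\ge e^{-t}/2$ has measure at least $e^{-t}/2$. Fix such a $g$. If $Z_i(g)>t$, then by (5) the event $Z(g_\nu)\le\ln t$ forces $\nu\langle G,v_i\rangle\le-t/4$. This has probability at most $e^{-t^2/(32\ln t)}$, so (a) holds.

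The same event forces $\langle G,v_i\rangle\le11\nu$ whenever $Z_i(g)\ge-3$. Given $k$ indices as in (b), compare with the variables $\sqrt\beta\,g_0+\sqrt{1-\beta}\,g_i$, where $\beta=1/(4t)$ and $g_0,\dots,g_k$ are independent standard normals. By Slepian's inequality, the event has probability at most
$$\bar\Phi(2\sqrt t)+(1-\bar\Phi(12\nu))^k\le e^{-2t}+\exp(-kt^{-73}).$$
This proves (b).

By (3), $\sum_i\mathbb P(Z_i\ge-j)\le e^{t+10j}$ for all $j\ge0$. By Markov's inequality, (c) fails on a set of measure at most $e^{-2t}$.

For (d), put $b_i=a_i-2H/\sigma\in[\sigma/9,9\sigma]$. The exponential Markov inequality for $\langle G,b_iv_i+b_jv_j\rangle$ gives
$$\mathbb P(Z_i\ge-2H,\ Z_j\ge-2H)\le\exp\big(-b_i^2/2-b_j^2/2+b_ib_j\langle v_i,v_j\rangle\big).$$
By (3), $\sum_ie^{-b_i^2/2}\le C\sigma e^{t+20H}$. So (d) fails on a set of measure at most $C\sigma^2\exp(2t+40H-\sigma^2/(81H))\le e^{-2t}$. The claim follows.

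Fix $g$ satisfying (a)–(d). Let $J$ be a maximal set as in (b), and put
$$h=\frac{8t^2}{\sigma}\sum_{j\in J}v_j .$$
Then $|h|\le H/\sigma$, and $Z_i(g-h)=Z_i(g)-8t^2\sum_{j\in J}\langle v_i,v_j\rangle$.

If $Z_i(g)\ge-2H$, then by (b) and (d) the negative inner products raise $Z_i$ by at most $1$. If also $Z_i(g)\ge-3$, then by maximality some inner product exceeds $1/(4t)$, and it lowers $Z_i$ by at least $2t$. Together with (a), this gives
$$Z_i(g-h)\le\begin{cases}-2&\text{if }Z_i(g)\ge-2H,\\ Z_i(g)+H\le Z_i(g)/2&\text{otherwise.}\end{cases}$$

Now take $\nu=1/H$. By (5), $Z_i((g-h)_\nu)\le Z_i(g-h)/2+\langle G,v_i\rangle/H$. By (c) and a union bound,
$$\mathbb P\big(Z((g-h)_\nu)\ge0\big)\le e^{3t+11(2H+1)-H^2/2}+\sum_{j\ge2H-1}e^{3t+11(j+1)-j^2H^2/32}\le\tfrac12 .$$
The vector $(g-h)_\nu$ is obtained from $g_\nu$ by replacing $G$ with $G-w$, where $|w|\le H^2$. For any set $A$, Cauchy–Schwarz gives $\mathbb P(G-w\in A)^2\le e^{|w|^2}\mathbb P(G\in A)$. Hence $\mathbb P(Z(g_\nu)<0)\ge e^{-H^4}/4$.

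Averaging over $g$ yields $\mathbb P(Z(G)<0)\ge e^{-t-H^4}/16>e^{-\sigma}$, a contradiction. ∎

### 5.2 Deep coverage near noisy points

For the rest of Section 5, $d\ge(2+\varepsilon)L/\ell$ and $p$ is small. Then $\lambda\ge L^{\varepsilon/7}$. Put
$$\sigma=L^{\varepsilon/30},\qquad t=\sigma^{1/400},\qquad \tau=e^3/\sqrt t .$$
Note that $\sqrt d\ge\lambda\ge\sigma^4$. Call a quantity *negligible* if it is at most $Ce^{-\kappa\sigma^2}$. It stays negligible when multiplied by $e^\sigma$ or by a fixed power of $L$.

For events concerning a noisy point $q$ and independent auxiliary variables, define the probability measure $\Pr(A)=\frac1{pn}\mathbb E\sum_{q\in Q}\mathbb 1_A$.

**Lemma 8.** *Let $r^d\in[e^{-t},e^t]$, and let $u$ be a uniform unit vector. Then $\Pr(\rho_P(q+ru)>\tau)\le e^{-t/3}$.*

*Proof.* Let $K=e^{\sigma^2}$. Let $W_0$ be uniform in the ball of volume $K$ around the origin, and let $G$ be an independent standard Gaussian vector. Set
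$$W=W_0+\frac{\sigma R}{d}G,\quad u=\frac W{|W|},\quad Y=q+W_0,\quad X=q+W,\quad X^\circ=q+ru .$$
The direction $u$ is uniform and independent of $|W|$. The point $X$ is spread widely enough for Lemma 4 to show that it is covered. Lemma 7 will show that it is covered deeply, and we will transfer this to $X^\circ$.

For $B=B(c,r_B)$, define the depth
$$y_B(x)=\frac d2\Big(1-\frac{|x-c|^2}{r_B^2}\Big).$$
It is positive exactly on $B$, and $(|x-c|/r_B)^d\le e^{-y_B(x)}$. Call $B$ *medium* if $R/2\le r_B\le2R$. Call it *regular* if it is medium and $-4\sigma^2\le y_B(Y)\le-1$.

*Step 1: typical values.* The event $\mathcal G=\{\,||G|^2/d-1|\le1/(2\sigma^2)\}$ fails with probability at most $2e^{-\kappa d/\sigma^4}\le2e^{-\kappa\sigma^4}$. Outside a negligible event we also have $1\le|W_0|\le1+2\sigma^2/d$ and $|\langle W_0,G\rangle|\le2\sigma$. Expand $|W|^2$, and use $1/d\le R/d\le\lambda^{-2}$ and $|r-1|\le2t/d$. Outside a negligible event,
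$$|W|\ge\tfrac12\qquad\text{and}\qquad\big||W|-r\big|\le C\sigma^2/\lambda^2. \tag{6}$$

*Step 2: discarding exceptional balls.* Call a ball $B$ of radius at most $2R$ *exceptional* if it contains $X$, and either it is not regular or $y_B(X^\circ)<y_B(X)-1$. Let $\varphi_B(z)$ be the probability of this when $q=z\notin B$. For larger balls, let $\varphi_B=0$. We verify the hypotheses of Lemma 5 with a negligible $\theta$.

If $z\notin B$ and $z+W\in B$, then $\langle W,c-z\rangle>|W|^2/2$ and $|c-z|<2R+|W|$. When $|W|\ge1/2$, the vector $u$ therefore has component at least $1/(10R)$ in the direction of $c-z$. By (1), this has probability at most $e^{-\lambda^2/200}$. So $\sup\varphi_B$ is negligible.

If $r_B<R/2$, then $\int\varphi_B\le2^{-d}/p$. Suppose $B$ is medium. By Fubini, $\int\varphi_B/\operatorname{vol}B$ is at most the probability that $B$ is exceptional when $X$ is uniform in $B$ and independent of $(W_0,G)$. We have
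$$y_B(Y)=y_B(X)-\frac{\sigma R}{r_B^2}\langle G,c-X\rangle-\frac{\sigma^2R^2}{2r_B^2}\cdot\frac{|G|^2}d .$$
The first term is positive, and exceeds $a$ with probability at most $e^{-a}$. The second is conditionally Gaussian, with standard deviation at most $2\sigma$. On $\mathcal G$, the quantity subtracted last lies in $[\sigma^2/8-1,\,2\sigma^2+1]$. So $B$ is regular outside a negligible event.

Next, with $\delta=|W|-r$,
$$y_B(X^\circ)-y_B(X)=\frac d{r_B^2}\Big(\delta\langle u,X-c\rangle-\frac{\delta^2}2\Big).$$
Under (6), its absolute value is at most $C\sigma^2R|\langle u,v\rangle|+C\sigma^4/\lambda^2$, where $v$ is the direction of $X-c$. By (1), this exceeds $1$ with probability at most $2e^{-\kappa\lambda^2/\sigma^4}$, which is negligible.

Lemma 5 now shows that, outside a $\Pr$-negligible event, no ball of $T_P$ is exceptional.

*Step 3: coverage.* Let $U'$ be the region not covered by the balls of $T_P$ of radius at most $2R$. By Lemma 4,
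$$\mathbb E\operatorname{vol}U'\le CL^4pn+n\,\mathbb E[V_c;\ V_c>2^d/p]\le CL^4pn .$$
The density $w$ of $W$ is at most $1/K$, so $\mathbb E(\sum_qw(x-q))^2\le p^2+p/K$ for each $x$. By Cauchy–Schwarz,
$$\Pr(X\in U')\le CL^2(p+1/K)^{1/2},$$
which is negligible. By Step 2, $X$ lies in a regular ball of $T_P$ outside a negligible event.

Also, by Lemma 5 with $\theta=1$, the expected number of balls of $T_P$ containing $X$ is at most $CL^4$. Write $\mathbb P_G$ for probability over $G$ alone. By Markov's inequality, except with probability $CL^4e^{-t/2}$, the sample and $Y$ satisfy
$$\mathbb P_G(X\text{ lies in no regular ball of }T_P)\le\tfrac12e^{-\sigma},\qquad \sum_{c\in T_P}\mathbb P_G(X\in B_c)\le e^{t/2}. \tag{7}$$

*Step 4: depth.* Fix a sample and a point $Y$ satisfying (7). For each regular ball $B$ of $T_P$, define
$$\hat y_B=y_B(Y)+\frac{\sigma R}{r_B^2}\langle G,c-Y\rangle-\frac{\sigma^2R^2}{2r_B^2}+1=\sigma_B\big(\langle G,v_B\rangle-a_B\big),$$
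where $v_B$ is the direction of $c-Y$ and $\sigma_B=\sigma R|c-Y|/r_B^2$. Regularity gives $1\le|c-Y|/r_B\le2$. It follows that $\sigma_B\in[\sigma/2,4\sigma]$ and $a_B\in[\sigma/8,9\sigma]$. On $\mathcal G$,
$$y_B(X)\le\hat y_B\le y_B(X)+2 .$$

Let $Z_B=(\sigma/\sigma_B)\hat y_B$ and $Z=\max_BZ_B$. By (7), $\mathbb P_G(Z<0)\le e^{-\sigma}$. On $\mathcal G$, the event $Z_B\ge5$ implies $X\in B$. This event has probability at least $e^{-C\sigma^2}\ge2\mathbb P(\mathcal G^c)$. So by (3),
$$\mathbb P_G(Z_B\ge0)\le e^{50}\,\mathbb P_G(Z_B\ge5)\le2e^{50}\,\mathbb P_G(X\in B).$$
By (7), these probabilities sum to at most $e^t$.

Lemma 7 gives $Z>\ln t$ with $\mathbb P_G$-probability at least $1-e^{-t}$. On $\mathcal G$, some ball $B$ of $T_P$ then has $y_B(X)\ge\frac12\ln t-2$. If $B$ is not exceptional, then $y_B(X^\circ)\ge\frac12\ln t-3$, and so $\rho_P(X^\circ)\le\tau$. The excluded events have total probability at most $e^{-t/3}$. ∎

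### 5.3 Points far from the clean prototypes

Lemma 8 handles points near $Q$. A noisy prototype can also win from a distance, where $\rho_P$ is large. We need that region to have expected volume $o(pn)$, which is less than Lemma 4 gives.

**Lemma 9.** *Let $b=t/10$ and $F=\{\rho_P>e^b\}$. Then $\mathbb E\operatorname{vol}(F)\le pn/L$.*

*Proof when $d\le L\ell$.* Let $D=R\ell^2$. Fix $z$, and put $\Omega_j=B(z,D+jR)$ and $\mu=p\operatorname{vol}\Omega_5=(\ell^2+5)^d$. Note that $\ln\operatorname{vol}\Omega_5\le L^2$, and that $\mu\ge2^d$ exceeds every fixed power of $L$. We first show that, with probability at least $1-p^2$,
$$\operatorname{vol}(U\cap\Omega_0)\le L^7\mu. \tag{8}$$
Each of the finitely many events excluded in proving (8) has probability at most $p^3$.

The expected number of clean balls of radius greater than $2R$ that meet $\Omega_0$ is at most $\ell^{2d}\,\mathbb E[V_c;\ V_c>2^d/p]\le p^3$. Exclude these. Every ball of $T_P$ that meets $\Omega_0$ then lies in $\Omega_4$.

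We next cover $P\cap\Omega_4$ by few balls. For a location $x$, let $\psi(q)$ be the fraction of the ball of volume $1/(8p)$ around $x$ that is closer to $q$ than to $x$. Then $p\int\psi\le1/8$. By (1), $\psi(q)\le\theta:=e^{-\lambda^2/8}$ when $|q-x|\ge1$. So by (2),
$$\mathbb P\Big(\sum_{q\in Q:\,|q-x|\ge1}\psi(q)>\tfrac12\Big)\le e^{-1/(4\theta)}\le e^{-L^3}.$$
Suppose this sum is at most $1/2$ and no noisy point is within $1$ of $x$. Then the locations in $B(x,R)$ at which a clean point would cover $x$ have volume at least $1/(16p)$.

Mark each clean point with probability $pL^3$. By a union bound, every point of $P\cap\Omega_4$ lies in a marked ball or within distance $1$ of $Q$, except with probability $e^{L^2}(e^{-L^3}+e^{-L^3/32})$. By Poisson tail bounds, we may assume that:

- $\Omega_5$ has at most $2L^3\mu$ marked points, $2\mu$ noisy points and $2\mu/p$ clean points;
- at most $4\mu$ clean points lie within $1$ of these noisy points.

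So $3L^3\mu$ balls $B_c$ cover $P\cap\Omega_4$.

Now consider the selected clean balls inside $\Omega_4$ whose gain at selection lay in $[2^i,2^{i+1})$. When the first of them was selected, all gains were below $2^{i+1}$. Hence at most $2^{i+1}\cdot3L^3\mu$ points of $P\cap\Omega_4$ were uncovered, and there are at most $6L^3\mu$ such balls. There are at most $2L^2$ values of $i$. So at most $12L^5\mu$ balls of $T_P$ meet $\Omega_0$. Lemma 4, with $\Omega=\Omega_0$, $\Omega'=\Omega_4$ and $y=3L$, gives (8).

Let $U''$ be the region not covered by the balls of $T_P$ of radius at least $1$. Then $\operatorname{vol}U''\le\operatorname{vol}U+|T|$, so $\mathbb E\operatorname{vol}U''\le CL^4pn$. Points of $F$ are at distance greater than $b/d$ from all these balls, so $F+B(0,b/d)\subset U''$.

Put $F_z=F\cap\Omega_0$. Since $F\subset U$, (8) implies $\operatorname{vol}(F_z)^{1/d}\le D_0:=\ell^2+6$. By Brunn–Minkowski, whenever (8) holds,
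$$\operatorname{vol}\big(U''\cap B(z,D+b/d)\big)\ge\Big(1+\frac b{dD_0}\Big)^d\operatorname{vol}F_z .$$
Integrate over $z$ and take expectations:
$$\mathbb E\operatorname{vol}F\le\Big(\frac{1+b/(dD)}{1+b/(dD_0)}\Big)^dCL^4pn+p^2n .$$
As $d\le L\ell$, we have $R\ge1+1/\ell$, and so $1/D_0-1/D\ge1/(2\ell^3)$. The first factor is therefore at most $e^{-b/(4\ell^3)}$, which is smaller than every fixed power of $1/L$. ∎

*Proof when $d>L\ell$.* Fix $x$. We show that $\mathbb P(\rho_P(x)>L^6)\le p^2$, which suffices.

Let $\Lambda=p^{-2}$ and $\varrho=\Lambda^{1/d}$. Grow a tree of depth four from the root $x$. The children of each particle of depth at most three form an independent unit-intensity Poisson process in the $\varrho$-ball around it. Each child is noisy with probability $p$.

Two particles at tree distance at least two differ by a sum of at least two independent uniform vectors in $B(0,\varrho)$. With the last vector removed, the sum is shorter than $\varrho/2$ with probability at most $2^{-d}$. Two $\varrho$-balls whose centers are at least $\varrho/2$ apart share at most a $(15/16)^{d/2}$ fraction of their volume. The expected number of pairs of particles is at most $C\Lambda^8$. So except with probability $C\Lambda^8(15/16)^{d/2}\le p^3$, only tree neighbors are within $\varrho$ of each other.

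Realize $S$ as follows. Process the tree breadth first, keep the children that fall outside the previously processed balls, and fill the unexplored space with an independent Poisson process. On the event above, no child is discarded. The other sample points within $\varrho$ of a particle of depth at most three are then exactly its tree neighbors, excluding the root.

We may also assume that every clean ball containing a particle of depth two has radius less than $\varrho$. Indeed, the expected number of triples $(c,z,c')$ of sample points with $|c-x|<\varrho$, $|z-c|<\varrho$, $c'$ clean, $z\in B_{c'}$ and $V_{c'}\ge\Lambda$ is at most $C\Lambda^3e^{-p\Lambda}\le p^3$.

For a clean particle $w$, let $m(w)$ count its children that are nearer than all of its noisy children. Put $k=\lceil(L+4\ell)/p\rceil$, so that $(1-p)^k=(1+o(1))pL^{-4}$. Call a clean particle $z$ of depth two *exposed* if either:

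- $m(z)\ge k$; or
- $z$ has a clean child $c'$ with $m(c')\ge k$, and $z$ is nearer to $c'$ than all noisy children of $c'$ are.

Ordered by volume, the children of a particle form an initial segment of a unit-rate Poisson process on the half-line. In the untruncated process, $m$ is geometric, and given $m$, the first noisy child appears at expected volume $m+1$. So $z$ is exposed with probability at most $(1-p)^k(1+k+1/p)\le CL^{-3}$.

Call a clean child $c$ of the root *sure* if it has a noisy child, the nearest one is at distance at least $R$, and at least $k+2$ unexposed children are nearer than that one. With probability at least $\kappa pL^{-4}$, the untruncated $m(c)$ lies in $[k+2/p,\,2k]$. Given this, the first noisy child appears at a volume in $[1/p,\Lambda)$ with probability $1-o(1)$. The expected number of exposed children before it is at most $2k\cdot CL^{-3}=o(1/p)$. So $c$ is sure with probability at least $\kappa pL^{-4}$.

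Every sure $c$ is selected. To see this, consider the first step that covers an unexposed child $z$ of $c$ lying in $B_c$. At that step the gain of $c$ is at least $k+2$. Any other ball containing $z$ is centered at $z$ or at a child of $z$. Since $z$ is unexposed, such a ball contains only its center, possibly the center's parent, and at most $k-1$ of the center's children. Its gain is at most $k+1$, so the step selects $c$.

The number of sure points in the ball of volume $L^6/p$ around $x$ is Poisson with mean at least $\kappa L^2$. Each of them has $\rho_c(x)\le L^6$. Hence $\mathbb P(\rho_P(x)>L^6)\le e^{-\kappa L^2}+2p^3\le p^2$. ∎

### 5.4 Asymptotic risk

*Proof of Theorem 2(ii).* If $x\in M\setminus F$, then $\rho_q(x)\le\rho_P(x)\le e^b$ for some $q\in Q$. At least one of the following cases applies.

1. $\rho_q(x)\le\tau$. Such $x$ have expected volume at most $2\tau pn$.
2. $V_q>e^b$. The expected volume is at most $pn\,e^b\,\mathbb E[V_q;\ V_q>e^b]$.
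3. $|x-q|^d<e^{-t}$. The expected volume is at most $e^{-t}pn$.
4. $e^{-t}\le|x-q|^d\le e^{2b}$ and $\rho_P(x)>\tau$. Integrating Lemma 8 over $r^d$ bounds the expected volume by $e^{2b-t/3}pn=e^{-2t/15}pn$.

Adding the bound of Lemma 9 gives $\mathbb E\operatorname{vol}(M)\le Cpn/\sqrt t$. Since $t=L^{\varepsilon/12000}$, the theorem holds with $\gamma=\varepsilon/25000$. ∎

## 6 Conclusions

The Bayes consistency of greedy weighted condensing does not survive any amount of label noise. For small noise, the heuristic has the risk of the plain NN rule below dimension $2\ln(1/p)/\ln\ln(1/p)$. Above that dimension it attains the Bayes risk to first order. In no dimension do the weights reduce the excess risk by more than a polylogarithmic factor in $1/p$.

Our results concern uniform inputs and are asymptotic, and the constants in Section 5 are far from practical. The exact exponent of the logarithm above the threshold remains open, as do the behavior inside the threshold window and the risk of a minimum-size weighted condensed set under noise.
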